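# Minimax estimation of tail parameters with observations missing in short runs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Pareto-type sample of unknown size $N$ from which order statistics are missing at unknown ranks, never more than $L$ in a row. Here $L\ge1$ is fixed and known, and the distribution obeys a smooth second-order condition with known exponent $\beta$. If the missing ranks do not depend on the data, and all missing values are known to exceed the $(k_0+1)$-th largest observation, the minimax rate for the extreme value index is
$$\max\Big\{N^{-\frac{\beta}{2\beta+1}},\ \min\Big\{(k_0/N)^\beta,\ N^{-\frac{\beta}{2(L+1)\beta+1}}\Big\}\Big\}.$$
The trimmed likelihood estimator of Beirlant, Bladt, Maribe and Verster attains this rate in the first two regimes. In the third it is attained by an estimator built on Laguerre polynomials of the spacings, even when data are missing throughout the sample. If the deletion may depend on the data and act at any depth, the minimax relative error is asymptotic to $(\frac32+\sqrt2)L\log\log N/(\log N)^2$. For strict Pareto samples with deletions at any depth, the minimax error for the number of missing observations is of order $N^{1-1/(2L+2)}$ in the first model and asymptotic to $LN\log\log N/(2\log N)$ in the second.

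**Keywords and phrases:** Extreme value index, Laguerre polynomials, minimax lower bounds, missing observations, trimming.

**Contents**

1. Introduction
2. Estimation of $\gamma$ and $m$ when the missing ranks form short runs
3. Examples
4. Conclusion

Appendix A: Proofs
References

## 1. Introduction

Inference about rare events rests on the largest values in a sample, and it is vulnerable when some of them were never recorded. We work with Pareto-type distributions, for which
$$\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-1/\gamma},\qquad x>0,$$
where $\gamma>0$ is the extreme value index. Standard estimators of $\gamma$ compare the size of an observation with its rank. Once order statistics are missing, the ranks are unknown.

Zou et al. [15] and Xu et al. [14] treat an unknown number $m$ of values missing at the very top of a sample of size $N$. Beirlant et al. [4], motivated by unrecovered diamonds, derive likelihood estimators of $(\gamma,m)$ and their limit laws in that case. They also allow the missing values to be scattered among the large observations. For this they discard $k_0$ further observations, enough to leave a stretch of data without gaps, and they leave the asymptotic analysis open. Two questions arise. Is anything lost by discarding? And what can be estimated when no stretch is free of gaps?

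Some restriction is needed, since a uniformly chosen subsample of a Pareto sample is again a Pareto sample and carries no trace of $m$. We assume that at most $L$ consecutive order statistics are missing, with $L$ fixed and known. A fraction $L/(L+1)$ of the sample may then be absent. An example is one party's share of a parcel of stones that is divided by repeatedly picking the largest remaining stone, where the order of turns is unknown but that party never waits more than $L$ turns.

Under a smooth second-order condition we answer both questions, with matching upper and lower bounds. When the missing ranks do not depend on the data, trimming is rate-optimal up to an explicit depth. Beyond that depth the minimax rate stops deteriorating, because the shape of the spacing distribution reveals the true ranks. When deletions may depend on the data and occur at any depth, this shape can be disguised except in the largest spacings. The minimax error is then logarithmic, and we find its exact constant.

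For complete samples the rate $N^{-\beta/(2\beta+1)}$ is due to Hall and Welsh [9]; see Drees [8] for sharper risk bounds. Bhattacharya et al. [6] show that a trimmed Hill estimator keeps this rate when the ranks are known and $k_0=o(N^{2\beta/(2\beta+1)})$. We know of no published minimax bounds for scattered missing ranks.

Our rescaled spacings are Erlang variables with a common unknown scale, as in the mixtures of [12]. Estimating such a common parameter by the extreme value compatible with polynomial moment conditions is an idea of Lindsay [10] for normal mixtures, where Wu and Yang [13] obtained the optimal rates. Here the shapes form an arbitrary sequence, and the rescaling itself depends on the unknown tail. Data-dependent thinning of one Poisson process into another is studied in [3, 2], without a constraint on runs.

Section 2 presents the estimators and the results. Section 3 gives examples, and Section 4 lists what remains open. All proofs are in Appendix A.

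## 2. Estimation of $\gamma$ and $m$ when the missing ranks form short runs

### 2.1. Models and minimax errors

Fix $A,\beta>0$ and $0<\gamma_-<\gamma_+$. Let $\mathcal F$ consist of the distributions with quantile function
$$Q(1-u)=\sigma\psi(u)^{-\gamma},\qquad \sigma>0,\quad\gamma\in[\gamma_-,\gamma_+],$$
where $\psi$ is continuous and strictly increasing on $(0,1)$ and, for $u\le1/2$,
$$\psi(u)=\int_0^u e^{\eta(v)}\,dv,\qquad \eta(0)=0,\qquad |u\eta'(u)|\le Au^\beta\ \text{ a.e.},\tag{2.1}$$
with $\eta$ absolutely continuous. This is a second-order condition of von Mises type. Unlike condition (2.6) of [4], it controls derivatives, but it does not require a regularly varying remainder. The subclass $\mathcal F_0$ with $\psi(u)=u$ on $(0,1)$ consists of strict Pareto distributions.

From an i.i.d. sample of size $N$ we observe $Y_1>\dots>Y_n$. Their unknown ranks in the complete sample, counted from the top, are $r_1<\dots<r_n$. Put $r_0=0$, $r_{n+1}=N+1$ and $m=N-n$. For a fixed integer $L\ge1$ we assume
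$$d_j:=r_{j+1}-r_j-1\le L,\qquad 0\le j\le n,\tag{2.2}$$
and we write $q=L+1$. The assumption of [4, Section 2.3], that every missing value exceeds $Y_{k_0+1}$, reads
$$d_j=0\quad\text{for } j>k_0.\tag{2.3}$$
We allow $k_0=\infty$, which makes (2.3) void.

Since $N$ is unknown, we let it range over $[\nu,2\nu]$, where the integer $\nu$ tends to infinity. For $\mathcal G\in\{\mathcal F,\mathcal F_0\}$ we consider two classes of models with $F\in\mathcal G$ that satisfy (2.2) and (2.3):

- In $\mathcal P_\nu(\mathcal G,k_0)$ the ranks are nonrandom. By conditioning, this also covers random ranks independent of the data.
- In $\mathcal D_\nu(\mathcal G,k_0)$ the ranks are chosen by any, possibly randomized, rule that may use $F$ and the complete sample.

Fix $\delta\in(0,1/2)$. For a class $\mathcal M$ of models define
$$R_\gamma(\mathcal M)=\inf\Big\{r:\ \sup_{P\in\mathcal M}P\big(|\hat\gamma/\gamma-1|>r\big)\le\delta\ \text{ for some estimator }\hat\gamma\Big\}.$$
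Define $R_m(\mathcal M)$ in the same way with the loss $|\hat m-m|/N$. Estimators may depend on $\delta$ and on the class. We write $a_\nu\asymp b_\nu$ when the ratio is eventually bounded away from zero and infinity.

### 2.2. Missing data situated above a known observation

Let $V_j=\log(Y_j/Y_{j+1})$. The trimmed likelihood estimator $\hat\gamma_{k_0,k}$ of [4] is the first component of the real solution $(\hat\gamma,\hat m)$ of
$$\hat\gamma=\frac1{k-k_0}\sum_{j=k_0+1}^k(j+\hat m)V_j,\qquad 
\log\frac{\hat m+k}{\hat m+k_0}=\frac1{\hat\gamma}\sum_{j=k_0+1}^kV_j .\tag{2.4}$$
We first record what trimming can achieve.

**Proposition 1.** *Let $k_0=o(\nu)$ and $k=\max\{k_0,\lceil\nu^{2\beta/(2\beta+1)}\rceil\}$.*

*(i) Uniformly over $\mathcal D_\nu(\mathcal F,k_0)$, we have $\hat\gamma_{k,2k}-\gamma=O_p((k/\nu)^\beta)$.*

*(ii) If $k_0\to\infty$, the minimax error over $\mathcal F$ among estimators that use only $(Y_j)_{j>k_0}$ is at least a constant times $(k_0/\nu)^\beta$, even when nothing is missing.*

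Eliminating $\hat m$ from (2.4) gives the likelihood equation for a truncated Pareto distribution [1, 5], so part (i) follows familiar lines.

### 2.3. An estimator that needs no complete stretch of data

For nonrandom ranks, a correctly rescaled spacing between $Y_j$ and $Y_{j+1}$ is Gamma distributed with unit scale and shape $1+d_j\le q$. The signed Laguerre polynomials
$$\ell_i(x)=\sum_{l=0}^i(-1)^{i-l}\binom il\frac{x^l}{l!}$$
are useful here because $\ell_q$ has mean zero under each of these $q$ laws, and positive mean when the scale is too large. To absorb small departures from the strict Pareto model we use
$$P_\theta(x)=\ell_q(x)-q\theta\,\ell_{q-1}(x)$$
with a small $\theta>0$.

For $\alpha\in[1/\gamma_+,1/\gamma_-]$ and $s\ge0$, put
$$W_j(\alpha,s)=\frac s\alpha\bigg\{\Big(\frac{Y_{3k}}{Y_{j+1}}\Big)^\alpha-\Big(\frac{Y_{3k}}{Y_j}\Big)^\alpha\bigg\}.$$
Here $\alpha$ is a trial value for $1/\gamma$, and $s$ is one for $r_{3k}/\gamma$. Let $I_1=\{k,\dots,2k-1\}$ and $I_2=\{4k,\dots,5k-1\}$. Call $(\alpha,s)$ *feasible* if
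$$\frac1k\sum_{j\in I}P_\theta\big(W_j(\alpha,s)\big)\le\theta^q\qquad\text{for } I=I_1\text{ and }I=I_2.\tag{2.5}$$
The feasible set is compact. Let $(\hat\alpha,\hat s)$ be its point with the largest $s$, with ties resolved by the smallest $\alpha$ and an arbitrary value if the set is empty. Define
$$\tilde\gamma=1/\hat\alpha,\qquad \tilde r=\hat s/\hat\alpha,\qquad \tilde m=\tilde r\,(Y_{3k}/Y_n)^{\hat\alpha}-n .$$

### 2.4. Asymptotic results for nonrandom ranks

**Theorem 2.** *There are constants $K,C$, depending only on $L,A,\beta,\gamma_\pm,\delta$, for which the following holds. Let $k\to\infty$, $k=o(\nu)$ and*
$$\theta=K\max\{k^{-1/(2q)},(k/\nu)^\beta\}.$$
*For large $\nu$ and every model in $\mathcal P_\nu(\mathcal F,\infty)$, with probability at least $1-\delta$,*
$$|\tilde\gamma/\gamma-1|\le C\theta,\qquad |\tilde r/r_{3k}-1|\le C\theta .$$
*Over $\mathcal P_\nu(\mathcal F_0,\infty)$ one may take $k=\lfloor\nu/(20q)\rfloor$ and $\theta=Kk^{-1/(2q)}$, and then also $|\tilde m-m|\le C\theta N$. All these bounds remain valid if $d_0\le L$ is relaxed to $d_0\le k$.*

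The last sentence allows a whole block of top values to be missing, as in the main model of [4], in addition to the scattered ones. The next result shows that Proposition 1 and Theorem 2 together cannot be improved in rate.

**Theorem 3.** *For every sequence $k_0=k_0(\nu)\in\{0,1,\dots,\infty\}$,*
$$R_\gamma\big(\mathcal P_\nu(\mathcal F,k_0)\big)\asymp
\max\Big\{\nu^{-\frac{\beta}{2\beta+1}},\ \min\Big\{(k_0/\nu)^\beta,\ \nu^{-\frac{\beta}{2q\beta+1}}\Big\}\Big\}.$$
*For strict Pareto distributions,*
$$R_\gamma\big(\mathcal P_\nu(\mathcal F_0,\infty)\big)\asymp R_m\big(\mathcal P_\nu(\mathcal F_0,\infty)\big)\asymp\nu^{-1/(2q)}.$$

There are thus two critical depths,
$$k_*=\nu^{2\beta/(2\beta+1)},\qquad k^*=\nu^{2q\beta/(2q\beta+1)}.$$
Up to $k_*$ the missing data cost nothing in rate. Between $k_*$ and $k^*$ they do, but no estimator improves on the rate of the trimmed likelihood. When $k_0/k^*\to\infty$, every estimator that discards the top $k_0$ observations is suboptimal by Proposition 1(ii), while $\tilde\gamma$ with $k=\lfloor k^*\rfloor$ is rate-optimal.

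### 2.5. Data-dependent deletion

A rule that sees the data can change the shape of the spacing distribution. However, it cannot shorten a spacing, and it cannot merge more than $q$ of them. The largest of $k$ rescaled spacings therefore lies between $\log k$ and $\log k+L\log\log k$, up to $O_p(1)$; see [7] for the classical theory of maximal spacings. We calibrate at the midpoint of this interval.

Let
$$k_1=\lfloor\nu^{\sqrt2-1}\rfloor,\qquad k_2=\lfloor\nu e^{-\sqrt{\log\nu}}\rfloor,\qquad 
\bar\alpha=\frac{\log(k_2/k_1)}{\log(Y_{k_1}/Y_{k_2})}.$$
For $k\in\{k_1,k_2\}$ put
$$\hat t_k=\frac{\log k+\frac L2\log\log k}{\max_{k\le j<2k}(Y_k/Y_j)^{\bar\alpha}V_j},$$
and define
$$\check\gamma=\frac{\log(Y_{k_1}/Y_{k_2})}{\log(\hat t_{k_2}/\hat t_{k_1})},\qquad
\check m=\check\gamma\,\hat t_{k_2}\,(Y_{k_2}/Y_n)^{1/\check\gamma}-n.$$
These estimators do not use $A$, $\beta$, $\gamma_\pm$ or $\delta$.

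**Theorem 4.** *(i) For $\mathcal G=\mathcal F$ and for $\mathcal G=\mathcal F_0$,*
$$R_\gamma\big(\mathcal D_\nu(\mathcal G,\infty)\big)\sim\Big(\frac32+\sqrt2\Big)\frac{L\log\log\nu}{(\log\nu)^2}.$$
*Moreover,*
$$R_m\big(\mathcal D_\nu(\mathcal F_0,\infty)\big)\sim\frac{L\log\log\nu}{2\log\nu}.$$
*The estimators $\check\gamma$ and $\check m$ attain these errors asymptotically.*

*(ii) If $k_0\le\nu(\log\nu)^{-2/\beta}$, then*
$$R_\gamma\big(\mathcal D_\nu(\mathcal F,k_0)\big)\asymp\max\{\nu^{-\beta/(2\beta+1)},(k_0/\nu)^\beta\}.$$

By part (ii), the trimmed likelihood is rate-optimal against data-dependent deletion up to nearly the full depth of the sample. The polynomial gain in Theorem 3 therefore relies on the ranks being independent of the data.

## 3. Examples

The four distributions simulated in [4] all have $\gamma=1/2$ and satisfy (2.1) for a suitable $A$. The table gives the minimax rates for $\gamma$ over the corresponding classes, when nonrandom ranks may be missing at any depth. The classical complete-sample rate is shown for comparison.

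| Distribution | $\psi(u)$ | Class | Complete | $L=1$ | $L=2$ |
|---|---|---|---|---|---|
| Pareto | $u$ | $\mathcal F_0$ | $\nu^{-1/2}$ | $\nu^{-1/4}$ | $\nu^{-1/6}$ |
| Burr | $u/\sqrt{1-u^2}$ | $\beta=2$ | $\nu^{-2/5}$ | $\nu^{-2/9}$ | $\nu^{-2/13}$ |
| Fréchet | $-\log(1-u)$ | $\beta=1$ | $\nu^{-1/3}$ | $\nu^{-1/5}$ | $\nu^{-1/7}$ |
| GPD | $u/(1-\sqrt u)^2$ | $\beta=1/2$ | $\nu^{-1/4}$ | $\nu^{-1/6}$ | $\nu^{-1/8}$ |

The case $L=1$ shows both mechanisms. For nonrandom ranks, inflate the spacings by a factor $1+u$. The mean of $\ell_2(x)=1-2x+x^2/2$ becomes $u^2$ for a spacing with nothing missing, and $2u+3u^2$ for a spacing with one value missing. The smaller signal $u^2$ meets the noise level $k^{-1/2}$ at $u=k^{-1/4}$.

For data-dependent deletion, scan a unit Poisson process from left to right. If the point following a retained point lies at distance $x$ from it, delete it with probability $\min(1,pe^{px})$. After a deletion, always retain the next point. For $x\le p^{-1}\log(1/p)$, a retained gap exceeds $x$ with probability
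$$e^{-x}\Big(1+\int_0^xpe^{py}\,dy\Big)=e^{-(1-p)x}.$$
The output therefore imitates a Poisson process of rate $1-p$ until a longer gap occurs. Among $k$ gaps this is unlikely if $p=c\log\log k/\log k$ with $c<1$.

## 4. Conclusion

For missing runs of bounded length, we have determined how far the trimming method of [4] can be improved. With ranks independent of the data it is rate-optimal up to depth $k^*$, and a polynomial rate survives at every greater depth. With data-dependent deletion at any depth, the best error is logarithmic and its constant is explicit.

The results are asymptotic and treat $L$ as known. The polynomial rates also use $\beta$, and we have not studied adaptation to either quantity. The total number of missing values is treated only for strict Pareto samples, since (2.1) leaves the body of the distribution unspecified. Finally, both new estimators use individual spacings, so rounded data would need a separate analysis.

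## Appendix A: Proofs

Constants $c,C>0$ depend only on $L,A,\beta,\gamma_\pm,\delta$ and may change from line to line. Stochastic order symbols are uniform over the class under consideration.

Let $\Gamma_r=E_1+\dots+E_r$, with i.i.d. standard exponential $E_i$ and $\Gamma_0=0$. Representing the uniform order statistics as $\Gamma_r/\Gamma_{N+1}$ gives
$$Y_j=Q(1-T_j/T),\qquad T_j=\Gamma_{r_j},\qquad T=T_{n+1}.\tag{A.1}$$
Put $S_j=T_{j+1}-T_j$. For nonrandom ranks, $S_0,\dots,S_n$ are independent and $S_j$ is Gamma$(1+d_j)$.

By (2.1), $|\eta(u)|\le Au^\beta/\beta$, so $u\psi'(u)/\psi(u)=1+O(u^\beta)$. Also $j\le r_j\le qj$ under (2.2). Hence, for $k\to\infty$ with $k=o(\nu)$,
$$\log(Y_i/Y_j)=\gamma\{1+O_p((k/\nu)^\beta)\}\log(T_j/T_i),\tag{A.2}$$
simultaneously for all $i<j\le3k$ and all ranks satisfying (2.2).

The lower bounds use Le Cam's argument for two mixtures (see [11, Chapter 2]). Suppose that two priors are concentrated on $\mathcal M$ up to probability $o(1)$, and that the resulting laws of the data are at total variation distance at most $(1-2\delta)/2+o(1)$. Suppose also that, outside prior probability $o(1)$, no value of the estimate has loss at most $r$ under both. The two error probabilities then sum to at least $\frac12+\delta-o(1)$, which exceeds $2\delta$, so the minimax error is eventually at least $r$.

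For the indices $\gamma_0=\gamma_-$ and $\gamma_1=\gamma_0/(1-\varepsilon)$ one may take $r=\varepsilon/2$. For $m$, note that the loss equals $|\hat N/N-1|$ with $\hat N=n+\hat m$.

**Proof of Proposition 1.** (i) Put $D=\sum V_j$ and $H=k^{-1}\sum(j-k)V_j$, with sums over $k<j\le2k$. The second equation of (2.4), used with the pair $(k,2k)$, gives $(\hat m+k)/k=1/(e^{D/\hat\gamma}-1)$. The first then becomes
$$H/D=g(D/\hat\gamma),\qquad g(x)=\frac1x-\frac1{e^x-1}.$$
Here $g'(x)=-x^{-2}+(2\sinh(x/2))^{-2}<0$.

For $j>k$ we have $r_j=j+m$, where $m\le L(k+1)$. The variables $r\log(\Gamma_{r+1}/\Gamma_r)$, $r\ge1$, are i.i.d. standard exponential. By Kolmogorov's inequality, their centred partial sums up to index $Ck$ are uniformly $O_p(\sqrt k)$. The weights $k/(j+m)$ and $(j-k)/(j+m)$ are monotone in $j$ and bounded by one.

Let $x=\log\{(m+2k)/(m+k)\}$. Summation by parts and (A.2) give, simultaneously in $m$,
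$$D=\gamma x+O_p(e_k),\qquad H=\gamma xg(x)+O_p(e_k),\qquad e_k=k^{-1/2}+(k/\nu)^\beta.$$
As $x$ stays in a compact subset of $(0,\infty)$, the solution exists with probability tending to one, and $\hat\gamma=D/g^{-1}(H/D)=\gamma+O_p(e_k)$. Finally, $e_k\le2(k/\nu)^\beta$.

(ii) Take $N=\nu$, $\kappa=k_0/(8\nu)$ and $\varepsilon=c\kappa^\beta$. Compare $Q(1-u)=u^{-\gamma_0}$ with $Q(1-u)=\kappa^{-\gamma_0}\zeta(u/\kappa)^{-\gamma_1}$, where
$$\zeta(x)=\begin{cases}(1+\varepsilon/\beta)x-(\varepsilon/\beta)x^{1+\beta},&x\le1,\\ x^{1-\varepsilon},&x>1.\end{cases}$$
The function $\zeta$ is continuously differentiable, and $|x\zeta''(x)/\zeta'(x)|\le2(1+\beta)\varepsilon x^\beta$ for $x\ne1$. So the second distribution lies in $\mathcal F$ for small $c$.

The two quantile functions agree for $u\ge\kappa$. With probability tending to one, at most $k_0$ of $\nu$ uniform variables fall below $\kappa$. The samples generated from these variables then share $(Y_j)_{j>k_0}$, and Le Cam's argument applies. □

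**Lemma 5.** *Let $S$ be Gamma$(1+d)$ with $0\le d\le L$, and put $M_d(u)=\mathbb E P_\theta((1+u)S)$. Then $M_d(u)\le0$ for $0\le u\le\theta$, and $M_d(u)\ge u^q/2$ for $u\ge2q\theta$.*

*Proof.* Since $\mathbb ES^l/l!=\binom{d+l}d$,
$$\Lambda_i:=\mathbb E\ell_i((1+u)S)=\frac1{d!}\frac{\partial^d}{\partial u^d}\big[(1+u)^du^i\big]=\sum_{a=0}^d\binom da\binom{i+a}du^{i+a-d}$$
for $i\ge d$. Let $u>0$. The ratio of the $a$-th terms of $\Lambda_q$ and $\Lambda_{q-1}$ is $u(q+a)/(q+a-d)$, which lies in $[u,qu]$. Thus
$$(u-q\theta)\Lambda_{q-1}\le M_d(u)\le q(u-\theta)\Lambda_{q-1}.$$
The term $a=d$ gives $\Lambda_{q-1}\ge u^{q-1}$. Both claims follow, with $u=0$ covered by continuity. □

**Proof of Theorem 2.** We use only $d_0\le k$ and $d_j\le L$ for $j\ge1$, so that $j\le r_j\le k+qj$. For large $\nu$ we have $k\le\nu/(20q)$, $5k\le n$ and $\theta\le1/2$.

*Step 1: a good event.* By the inequalities of Chebyshev and Kolmogorov, the following hold together with probability at least $1-\delta$ for large $\nu$:

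- $|T_j/r_j-1|\le k^{-1/4}$ for $j\in\{k,2k,3k,4k,5k,n,n+1\}$.
- For $1\le l\le q$, all sums of $S_j^l-\mathbb ES_j^l$ over initial segments of $I_1$ or $I_2$ are at most $C\sqrt k$ in absolute value.

We work on this event, on which $T_{5k}/T\le7qk/\nu<1/2$. Put $z(t)=\psi(t/T)/\psi(T_{3k}/T)$. Consecutive members of $r_k,r_{2k},\dots,r_{5k}$ differ by at least $k$, and $r_{5k}\le6qk$. Also $\psi'$ lies between two positive constants on $(0,1/2]$. Hence $|\log z|\le C$ on $[T_k,T_{5k}]$, and
$$\log z\le-c\ \text{ on }[T_k,T_{2k}],\qquad \log z\ge c\ \text{ on }[T_{4k},T_{5k}].\tag{A.3}$$
On $[0,T_{5k}/T]$, both $|\eta|$ and the total variation of $\eta$ are at most $b=(A/\beta)(7qk/\nu)^\beta$. For $\mathcal F_0$ take $b=0$. In either case $e^{2b}\le1+\theta$ if $K$ is large.

*Step 2: a uniform approximation.* Let $s>0$. By (A.1) and the mean value theorem, $W_j(\alpha,s)=w_jS_j$, where $w_j=w(\tau_j)$ for some $\tau_j\in(T_j,T_{j+1})$ and
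$$w(t)=v\,z(t)^{\alpha\gamma-1}e^{\eta(t/T)},\qquad v=\frac{s\gamma}{T\psi(T_{3k}/T)}.$$
Note that $v/s$ does not depend on $\alpha$.

On $[T_k,T_{5k}]$ the function $\log(w/v)$ has absolute value and total variation at most $C$. The $\tau_j$ increase, so for $l\le q$ the sequence $(w_j^l)$ has maximum and total variation at most $Cv^l$. Let $I$ be either block and put $w_I=\min_{j\in I}w_j$, so that $w_I\ge cv$. Expanding $P_\theta$ in monomials and summing by parts gives
$$\bigg|\frac1k\sum_{j\in I}\big\{P_\theta(W_j)-M_{d_j}(w_j-1)\big\}\bigg|\le\frac{C(1+w_I)^q}{\sqrt k}\le\Big(\frac{(1+w_I)\theta}3\Big)^q,\tag{A.4}$$
where the last step holds for large $K$. This bound is deterministic on the good event, so it holds for all $(\alpha,s)$ at once.

*Step 3: the feasible set.* For $\alpha=1/\gamma$ and $v=e^b$, all $w_j$ lie in $[1,1+\theta]$. Lemma 5 and (A.4) show that this pair is feasible. Hence the value $\hat v$ corresponding to $\hat s$ is at least one.

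Conversely, suppose that $u=w_I-1\ge4q\theta$ in one of the blocks. Then $\theta\le\min(u/8,1/2)$, so $(2+u)\theta/3\le u/4$. By Lemma 5 and (A.4), the left side of (2.5) is at least
$$u^q/2-(u/4)^q>\theta^q.$$
Thus every feasible pair has $w_I<1+4q\theta$ in both blocks.

*Step 4: conclusion.* By Step 3 there are $t_1\in[T_k,T_{2k}]$ and $t_2\in[T_{4k},T_{5k}]$ with
$$\log\hat v+(\hat\alpha\gamma-1)\log z(t_i)\le4q\theta+b\le5q\theta,\qquad i=1,2.$$
By (A.3), the second term is at least $c|\hat\alpha\gamma-1|$ for one value of $i$. Since $\log\hat v\ge0$, both $\log\hat v$ and $|\hat\alpha\gamma-1|$ are at most $C\theta$. This proves the bound for $\tilde\gamma$. As $k^{-1/4}\le\theta$, it also gives
$$\tilde r=\frac{\hat v}{\hat\alpha\gamma}\,T\psi(T_{3k}/T)=T_{3k}(1+O(\theta))=r_{3k}(1+O(\theta)).$$
For $\mathcal F_0$ and $k=\lfloor\nu/(20q)\rfloor$, the ratio $T_n/T_{3k}$ is bounded and $r_n\ge N-L$. Therefore
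$$n+\tilde m=\tilde r\,(T_n/T_{3k})^{\hat\alpha\gamma}=N(1+O(\theta)).\qquad\square$$

**Proof of Theorem 3.** For the upper bound over $\mathcal F$, use Proposition 1(i) when $k_0\le k^*$, and Theorem 2 with $k=\lfloor k^*\rfloor$ otherwise. The upper bounds over $\mathcal F_0$ are contained in Theorem 2.

For the lower bounds we make an incomplete sample with index $\gamma_1$ resemble a complete sample with index $\gamma_0$. Let $n=\nu$, $k\le\nu$, $k\to\infty$, $\kappa=k/(8\nu)$ and $\varepsilon\to0$.

*Step 1: two distributions.* Put
$$f(u)=\max\{1,(\kappa/u)^\varepsilon\},\qquad \Phi(u)=\int_0^uf,\qquad\varphi=\Phi/\Phi(1),$$
and define $F_0,F_1$ by
$$Q_0(1-u)=u^{-\gamma_0},\qquad Q_1(1-\varphi(u))=u^{-\gamma_0}.\tag{A.5}$$
For $F_1$, with index $\gamma_1=\gamma_0/(1-\varepsilon)$, the function $\psi(\varphi(u))$ is proportional to $u^{1-\varepsilon}$. So $\psi'(\varphi(u))$ is proportional to $\max(u,\kappa)^{-\varepsilon}$, and $\eta(\varphi(u))=-\varepsilon\log^+(u/\kappa)$.

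At $t=\varphi(u)$, the quantity $|t\eta'(t)|$ vanishes for $u<\kappa$ and equals $\varepsilon\Phi(u)/u\le2\varepsilon$ for $u>\kappa$. Concavity gives $\varphi(u)\ge u$. Hence
$$F_1\in\mathcal F\quad\text{for large }\nu,\text{ provided that }2\varepsilon\le A\kappa^\beta.\tag{A.6}$$

*Step 2: geometric runs.* For $0\le j\le n$ let $B_j$ be Beta$(j+1,n-j+1)$. The densities of the $B_j$ sum to $n+1$. Put $\mu_j=\mathbb Ef(B_j)\ge1$ and $p_j=1-1/\mu_j$. Ignoring (2.2) for now, draw the $d_j$ independently with $P(d_j=i)=(1-p_j)p_j^i$, and set $N=n+\sum d_j$. The $S_j$ are then independent exponential variables with means $\mu_j$.

Under $F_1$ with these ranks, the data are $Q_1(1-T_j/T)$. A complete sample of size $n$ from $F_0$ can be written as $Q_1(1-\varphi(U_{j,n}))$, with uniform order statistics $U_{j,n}$. It therefore suffices to compare $(\varphi(U_{j,n}))_{j\le n}$ with $(T_j/T)_{j\le n}$.

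For $0=t_0<t_1<\dots<t_{n+1}=1$ put $\Delta_j=t_{j+1}-t_j$, and let $\bar\mu_j=\mu_j/\Phi(1)=\mathbb E\varphi'(B_j)$. The two densities are, respectively,
$$\frac{n!}{\prod_{j=1}^n\varphi'(\varphi^{-1}(t_j))}\qquad\text{and}\qquad\frac{n!}{\prod_{j=0}^n\bar\mu_j}\Big(\sum_{j=0}^n\frac{\Delta_j}{\bar\mu_j}\Big)^{-n-1}.$$
Under the first,
$$\mathbb E\Delta_j=\int_0^1\varphi'(u)\binom nju^j(1-u)^{n-j}\,du=\frac{\bar\mu_j}{n+1}.$$
Jensen's inequality gives $\mathbb E\log\sum\Delta_j/\bar\mu_j\le0$ and $\int_0^1\log\varphi'\le0$. The Kullback–Leibler divergence of the first law from the second is thus at most
$$\sum_{j=0}^n\log\bar\mu_j-(n+1)\int_0^1\log\varphi'=\sum_{j=0}^n\big\{\log\mathbb Ef(B_j)-\mathbb E\log f(B_j)\big\}.$$
Let $B_j'$ be an independent copy of $B_j$. Since $\log f$ is $\varepsilon$-Lipschitz in $\log u$, the $j$-th term is at most
$$\log\mathbb E\frac{f(B_j)}{f(B_j')}=\log\mathbb E\cosh\log\frac{f(B_j)}{f(B'_j)}\le\log\big(\mathbb EB_j^\varepsilon\,\mathbb EB_j^{-\varepsilon}\big).$$
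By the formula for Beta moments and the log-convexity of the Gamma function, this is at most
$$\log\frac{\Gamma(j+1+\varepsilon)\Gamma(j+1-\varepsilon)}{\Gamma(j+1)^2}\le\frac{C\varepsilon^2}{j+1}.$$
Pinsker's inequality now bounds the total variation distance by $C\varepsilon\sqrt{\log\nu}$.

*Step 3: shortening the runs.* Let $h\in\{1,q\}$. For $j\le k$, condition $d_j$ on $d_j<h$. For $j>k$, set $d_j=0$.

Before conditioning, the law of $d_j$ given $S_j=x$ is Poisson$(p_jx)$. Hence
$$\pi_j(x):=P(d_j\ge h\mid S_j=x)\le(p_jx)^h/h!.$$
Conditioning multiplies the density of $S_j$ by $(1-\pi_j)/(1-p_j^h)$. The $\chi^2$-divergence of the new law from the old is therefore
$$\frac{\operatorname{Var}\pi_j(S_j)}{(1-p_j^h)^2}\le\mu_j^2\binom{2h}h(\mu_j-1)^{2h}.$$
So the squared Hellinger distance is at most $C(\mu_j-1)^{2h}$. This follows from the display if $\mu_j\le2$, and is trivial otherwise. By Jensen's inequality,
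$$\sum_{j=0}^n(\mu_j-1)^{2h}\le(n+1)\int_0^\kappa(f-1)^{2h}=(n+1)\kappa\int_0^\infty(e^{\varepsilon x}-1)^{2h}e^{-x}\,dx\le Ck\varepsilon^{2h}.$$
The change for $j>k$ costs, in total variation, at most
$$\sum_{j>k}(\mu_j-1)=(n+1)\int_0^\kappa(f(u)-1)\,P\big(\mathrm{Bin}(n,u)>k\big)\,du\le Ck(e/8)^k\to0 .$$
Also $\mathbb Em\le\sum(\mu_j-1)\le Ck\varepsilon=o(\nu)$, so $N\le2\nu$ with probability tending to one. Altogether, the total variation distance from the complete $F_0$ sample is at most
$$C\sqrt k\,\varepsilon^h+C\varepsilon\sqrt{\log\nu}+o(1).\tag{A.7}$$

*Step 4: choice of parameters.* Take $\varepsilon=c\min\{(k/\nu)^\beta,k^{-1/(2h)}\}$, which is at most $c\nu^{-\beta/(2h\beta+1)}$. For small $c$, (A.6) applies and (A.7) is at most $(1-2\delta)/2+o(1)$.

With $h=1$ and $k=\lfloor k_*\rfloor$ nothing is deleted, and we obtain $R_\gamma\ge c\nu^{-\beta/(2\beta+1)}$ for every $k_0$. If $k_0\ge k_*$, take $h=q$ and $k=\min(k_0,\lfloor k^*\rfloor)$. Then (2.2) and (2.3) hold, and $R_\gamma\ge c(k/\nu)^\beta$. This proves the first assertion.

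For $\mathcal F_0$, repeat Steps 1–3 with $\kappa=1$, $k=\nu$, $h=q$ and $\varepsilon=c\nu^{-1/(2q)}$. Now $\varphi(u)=u^{1-\varepsilon}$, so $F_1\in\mathcal F_0$. There are no indices $j>k$, and (A.7) still holds. This gives the bound for $\gamma$.

For $j\le n/2$ we have $\mu_j\ge(\mathbb EB_j)^{-\varepsilon}\ge2^\varepsilon$, and so
$$P(d_j\ge1\mid d_j\le L)\ge p_j/(1+p_j)\ge c\varepsilon.$$
Hence $N\ge\nu(1+c\varepsilon)$ with probability tending to one, whereas $N=\nu$ for the complete sample. This gives the bound for $m$. □

**Lemma 6.** *Fix $a\in(0,1)$. Let $\Lambda\le2\nu$, and let $p:(0,\Lambda)\to[0,1]$ be measurable with*
$$p(t)\le\frac{(1-a)L\log\log\nu}{\log\max(t,\nu^{1/17})}\qquad\text{for }t\ge1/\nu.\tag{A.8}$$
*There is a randomized rule that deletes points of a unit Poisson process on $(0,\Lambda)$, only where $p>0$ and never more than $L$ in a row, such that the retained process is within total variation distance $o(1)$, as $\nu\to\infty$, of a Poisson process with intensity $1-p$.*

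*Proof.* Call the latter process the target. Setting $p=0$ on $(0,1/\nu)$ changes its law by at most $1/\nu$. We may therefore assume (A.8) for all $t$, so that $p\le\bar p:=17L\log\log\nu/\log\nu$. Put $\rho=1/(2\bar p)$. Then $\rho\ge2$ for large $\nu$, and $\log\rho\sim\log\log\nu$.

Scan the points from left to right. Let $s$ be the last retained point, with $s=0$ initially. For $t\ge s$ define
$$G(t)=\exp\int_s^tp,\qquad h_0=1,\qquad h_i=\min(G,\rho^i)-\min(G,\rho^{i-1})\quad(1\le i\le L).$$
Suppose that $i-1$ points have been deleted since $s$ and that the next point is at $t$. If $i=L+1$, retain it. Otherwise delete it with probability
$$b_i(t)=\begin{cases}p(t)G(t)/h_{i-1}(t),&\rho^{i-1}<G(t)<\rho^i,\\0,&\text{otherwise.}\end{cases}$$
This is a probability, since in the first case $pG\le\rho^{i-1}/2\le h_{i-1}$.

By construction $h_i(t)=\int_s^tb_ih_{i-1}$. The probability that $(s,t]$ contains exactly $i$ points, all deleted, is therefore
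$$e^{-(t-s)}\int_{s<t_1<\dots<t_i<t}\ \prod_{l=1}^ib_l(t_l)\,dt_1\cdots dt_i=e^{-(t-s)}h_i(t).$$
Summing over $0\le i\le L$, the probability of no retained point in $(s,t]$ is $e^{-(t-s)}\min(G(t),\rho^L)$. For the target it is $e^{-(t-s)}G(t)$.

Both sequences of points are Markov chains. Generate them by inversion from the same uniform variables. They then coincide unless the target has a gap $(s,t)$, possibly with $s=0$ or $t=\Lambda$, such that $\int_s^tp>L\log\rho$. The bound in (A.8) is nonincreasing, so for large $\nu$ such a gap satisfies
$$\int_s^t(1-p)\ge\frac{(1-\bar p)\log\rho}{(1-a)\log\log\nu}\log\max(s,\nu^{1/17})\ge(1+a)\log\max(s,\nu^{1/17}).$$
The expected number of these gaps is at most
$$\nu^{-(1+a)/17}+\int_0^\infty\max(s,\nu^{1/17})^{-1-a}\,ds\to0.\qquad\square$$

**Proof of Theorem 4.** *Upper bounds in (i).* All estimates in this part hold simultaneously for all ranks satisfying (2.2). Let $k\in\{k_1,k_2\}$. The factor $(k/\nu)^\beta$ in (A.2) is smaller than every power of $1/\log\nu$. With probability tending to one, $T_j/k\in[1/2,3q]$ for $k\le j\le2k$. It follows that $\bar\alpha\gamma=1+O_p(1/\log\nu)$.

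Let $S^*_k=\max_{k\le j<2k}S_j$. Each of these $S_j$ is at most a sum of $q$ consecutive $E_i$ starting at an index $i\le2qk$. Such a sum exceeds $x\ge1$ with probability at most $Cx^Le^{-x}$, so a union bound controls $S_k^*$ from above.

In the other direction, divide the positive integers into consecutive windows of length $\lfloor k/2\rfloor$. The interval $(r_k,r_{2k}]$ contains one of the first $C$ windows. The maximum of the $E_i$ in each of these windows is $\log k+O_p(1)$. Together,
$$\log k-O_p(1)\le S_k^*\le\log k+L\log\log k+O_p(1).$$

By (A.2), uniformly in $k\le j<2k$,
$$V_j=\frac{\gamma S_j}{T_j}\Big\{1+O_p\Big(\frac1{\log\nu}\Big)\Big\},\qquad \Big(\frac{Y_k}{Y_j}\Big)^{\bar\alpha}=\frac{T_j}{T_k}\Big\{1+O_p\Big(\frac1{\log\nu}\Big)\Big\}.$$
The denominator of $\hat t_k$ is thus $(\gamma S_k^*/T_k)\{1+O_p(1/\log\nu)\}$, and
$$\Big|\log\frac{\gamma\hat t_k}{T_k}\Big|\le\frac{L\log\log\nu}{2\log k}+O_p\Big(\frac1{\log\nu}\Big).\tag{A.9}$$
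Put $s_0=\sqrt2-1$. Since $\log(T_{k_2}/T_{k_1})=(1-s_0+o_p(1))\log\nu$, (A.2) and (A.9) give
$$\Big|\frac{\check\gamma}\gamma-1\Big|\le\Big\{\frac{1+1/s_0}{2(1-s_0)}+o_p(1)\Big\}\frac{L\log\log\nu}{(\log\nu)^2}.$$
The constant equals $\frac32+\sqrt2$.

For $\mathcal F_0$ we have $n+\check m=\check\gamma\,\hat t_{k_2}(T_n/T_{k_2})^{\gamma/\check\gamma}$. Here $\log(T_n/T_{k_2})=O_p(\sqrt{\log\nu})$ and $T_n/N=1+O_p(\nu^{-1/2})$. Therefore
$$\log\frac{n+\check m}N=\log\frac{\gamma\hat t_{k_2}}{T_{k_2}}+o_p\Big(\frac1{\log\nu}\Big),$$
and (A.9) gives the bound for $\check m$.

*Lower bounds in (i).* Fix $a\in(0,1/2)$ and put $y=1+\sqrt2$, so that $y^2-1=2y$. Let
$$\omega=(1-2a)\frac{L\log\log\nu}{\log\nu},\qquad\varepsilon=\frac{y^2\omega}{\log\nu},\qquad\lambda_0=\frac{3\nu}2,\qquad\lambda_1=\frac{\lambda_0e^{-\omega}}{1-\varepsilon}.$$
Under prior $i\in\{0,1\}$, let $N$ be Poisson$(\lambda_i)$ and let the sample be strict Pareto on $(1,\infty)$ with index $\gamma_i$. Then $N\in[\nu,2\nu]$ with probability tending to one. The map $t_i(x)=\lambda_ix^{-1/\gamma_i}$ sends the complete sample to a unit Poisson process on $(0,\lambda_i)$.

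Define $s=s(x)\le1$ by $x^{1/\gamma_0}=\nu^{1-s}$. The logarithm of the ratio of the two intensities at $x$ is
$$\log\frac{t_1'(x)}{t_0'(x)}=-\omega+\varepsilon(1-s)\log\nu=\omega(2y-y^2s).$$
We thin each process to the smaller of the two intensities, and check (A.8) for the required deletion fractions.

Under prior 0, the fraction is at most $\omega$, because $2y-y^2s\ge-1$. As $t_0\le2\nu$, (A.8) holds for large $\nu$.

Under prior 1, the fraction is at most $\omega(2y-y^2s)^+$. For $t_1\in[1/\nu,\lambda_1]$ we have $s=\log t_1/\log\nu+o(1)$ uniformly, and in particular $s\ge-2$. From $(1-ys)^2\ge0$ and $2y+2y^2<17$ we get
$$2y-y^2s\le\frac1{\max(s,1/17)},\qquad-2\le s\le1 .$$
So (A.8) holds here too.

By Lemma 6 there are deletion rules satisfying (2.2) under which both observed samples are within total variation distance $o(1)$ of the same Poisson process. Conditionally on $N\in[\nu,2\nu]$, both models belong to $\mathcal D_\nu(\mathcal F_0,\infty)$. Hence, for large $\nu$,
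$$R_\gamma\ge\frac\varepsilon2=(1-2a)\Big(\frac32+\sqrt2\Big)\frac{L\log\log\nu}{(\log\nu)^2}.$$
Under the two priors, $N/\lambda_0$ equals $1+o_p(\omega)$ and $1-\omega+o_p(\omega)$, respectively. So $R_m\ge(1-a)\omega/2$ for large $\nu$. Letting $a\downarrow0$ proves (i), since $\mathcal F_0\subset\mathcal F$.

*Part (ii).* The upper bound is Proposition 1(i). In view of Theorem 3, it remains to prove $R_\gamma\ge c(k_0/\nu)^\beta$ when $k_0\ge k_*$. Use $F_0,F_1$ from (A.5) with $\kappa=k_0/(8\nu)$ and $\varepsilon=c(k_0/\nu)^\beta\le c/(\log\nu)^2$. For small $c$, (A.6) applies.

Let $N$ be Poisson with mean $\lambda_0$ under $F_0$, and with mean $\lambda_0\Phi(1)\sim\lambda_0$ under $F_1$. In the coordinate $u=x^{-1/\gamma_0}$, the samples are Poisson processes on $(0,1)$ with intensities $\lambda_0$ and $\lambda_0f(u)$. Thinning the second to the first requires the fraction $1-1/f(u)\le\varepsilon\log^+(\kappa/u)$.

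The second process has unit intensity in the coordinate $t=\lambda_0\Phi(u)$. Since $\Phi(u)\le2\sqrt u$, the inequality $t\ge1/\nu$ implies $u\ge1/(9\nu^4)$. There the fraction is $O(1/\log\nu)$, so Lemma 6 applies.

Deletions occur only where $u<\kappa$. With probability tending to one, this region contains at most $k_0$ points. Stopping all deletions after the $(k_0+1)$-th retained point therefore enforces (2.3) and changes the law by $o(1)$. Le Cam's argument gives $R_\gamma\ge\varepsilon/2$. □
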